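# Quantum Active Learning Matches Batch Learning at a Square-Root Price, up to Logarithms, for Bounded VC-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batch active learner submits $\lambda$ instances to the labeling oracle at each iteration. A quantum learner may also submit them in superposition. This paper asks how many iterations a quantum learner needs on a given class of VC-dimension $V$, when labels are binary and noiseless and computation is free.

The answer is a classical quantity. Let a classical learner use batches of any size $m$, at the price $\lceil\sqrt{m/\lambda}\rceil$. For every class, the optimal price and the optimal number of quantum iterations bound each other within a factor $\sqrt V$ times logarithms of $V$ and of these quantities, if an arbitrarily small constant is added to the risk. The sizes of the class and of the domain play no role. The classical learner can be made deterministic by doubling its error and paying further logarithms.

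The two general bounds of Rolet and Teytaud then extend to quantum learners. Their packing lower bound holds within a constant factor. Moreover, with the same slack in the risk, $T$ sequential quantum queries can be replaced by $O(1+VT/\log 2\lambda)$ iterations whenever $\lambda\ge\log^6 2T$. Both bounds are tight for some classes.

## 1 Introduction

An active learner decides which instances are labeled. When the oracle is slow and $\lambda$ copies of it run side by side, the relevant cost is the number of iterations. Rolet and Teytaud [24] studied this cost for classes of VC-dimension $V$. A batch has only about $\lambda^V$ possible answers, and they drew two conclusions from this fact. Counting the answers gives a lower bound in terms of packing numbers. Speculating on the answers gives a speed-up logarithmic in $\lambda$.

A quantum query is another way of addressing many instances at once. Neither argument applies to it, since there is no short list of answers to count or to speculate on. We show that a quantum learner can nevertheless be replaced by a classical batch learner, provided that the batch size varies. For fixed $V$, and ignoring logarithms, one batch of size $\lambda t^2$ every $t$ iterations is enough, for $t=1,2,4,\dots$. Quantum search labels such a batch in about $t$ iterations, so the reduction can be reversed.

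This determines the quantum complexity of each class of bounded VC-dimension, at each batch size, up to logarithmic factors and a small change in the risk. Within these margins, some optimal quantum learner is a classical batch learner whose batches are labeled by quantum search. The sections are as follows:

- Section 2 defines the two models and recalls the tools we use.
- Section 3 proves the equivalence and its deterministic version, then derives bounds on the quantum speed-up.
- Section 4 gives classes on which the bounds are attained.
- Section 5 summarizes and lists what remains open.

### State of the art

**Quantum membership queries.** Let $\mathcal F$ be a finite class on a domain $X$, and let $1/\kappa$ be the fraction of any version space that some query is guaranteed to eliminate. Servedio and Gortler [26] proved that exact identification needs $\Omega(\sqrt\kappa+\log|\mathcal F|/\log|X|)$ quantum queries. Kothari [19] proved that $O(\sqrt{\kappa/\log\kappa}\,\log|\mathcal F|)$ suffice. The gap is unbounded even for $V=1$, where ordered search requires a separate argument [16].

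Classical simulations with a cost depending on $|\mathcal F|$ or $|X|$ appear in [1, 3, 26]. The optimal worst-case relations involving $|X|$ were recently found in [4]. These results bound the largest possible quantum advantage, but do not determine the advantage on a given class. The general adversary bound does determine it [21], as the value of a semidefinite program with no classical algorithm attached.

Classical decision trees are turned into quantum algorithms with square-root savings in [6, 19, 22], and our Theorem 2(b) belongs to that line. Our main contribution is the converse direction.

**Quantum queries in batches.** Searching $m$ items with batch size $\lambda\le m$ takes $\Theta(\sqrt{m/\lambda})$ iterations [27], which explains our price. The adversary bound extends to batches [17], and nonadaptive quantum learners are treated in [23]. Without a bound on the VC-dimension of the promise, very large batches may fail to save a single iteration [13]. Algorithms with few iterations are simulated classically on most inputs in [9]. Our simulation holds for every target and any number of iterations, under the VC assumption.

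## 2 Framework

Logarithms are binary, and $[[a,b]]$ denotes an interval of integers. Let $\mathcal F$ be a class of $\{0,1\}$-valued functions on a probability space, with VC-dimension at most $V\ge1$. Let $\mathbf d(f,g)$ be the probability that $f$ and $g$ disagree. The class and the measure are known, and the target $f\in\mathcal F$ is not. We write $pack_{\mathcal F}(\epsilon)$ for the largest number of functions of $\mathcal F$ at pairwise distance greater than $2\epsilon$.

An algorithm has *precision* $\epsilon$ and *risk* $\delta$ if, for every target $f$, its output $h$ satisfies $\mathbf d(h,f)\le\epsilon$ with probability at least $1-\delta$. Each algorithm has finitely many possible outputs, and takes its queries in a finite set $X$ of its choice. No bound depends on $|X|$. As in [24], internal computations are free.

**Quantum learners.** With batch size $\lambda$, the state space has an orthonormal basis indexed by $z=(x_1,c_1,\dots,x_\lambda,c_\lambda,\sigma)$. Here $x_i\in X$, $c_i\in\{0,1\}$, and $\sigma$ ranges over a finite workspace. The oracle is
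$$O_f|z\rangle=\chi_z(f)|z\rangle,\qquad \chi_z(f)=(-1)^{\sum_i c_if(x_i)}.$$
Up to Hadamard gates, this is $\lambda$ simultaneous membership queries. An algorithm with $T$ iterations measures the state
$$\psi_f=U_TO_f\cdots U_1O_f\psi_0, \tag{1}$$
where the unit vector $\psi_0$ and the unitaries $U_t$ do not depend on $f$. Intermediate measurements can be deferred as usual. The outputs on $\psi_f$ and $\psi_g$ are at total variation distance at most $\|\psi_f-\psi_g\|$. Let $Q_\lambda(\epsilon,\delta)$ be the least $T$ achieving precision $\epsilon$ and risk $\delta$.

**Batch learners with a square-root price.** A classical learner may use batches of any size, and a batch of $m$ queries has *price* $\lceil\sqrt{m/\lambda}\rceil$. Let $B_\lambda(\epsilon,\delta)$ be the least worst-case total price of a randomized learner, that is, of a finite mixture of deterministic ones. Let $B^{\det}_\lambda(\epsilon)$ be the least price of a deterministic learner. Allowing only $m\le\lambda$ in the latter gives the quantity $L_\lambda(\epsilon)$ of [24]. For every integer $r\ge1$,
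$$B_\lambda\le\lceil\sqrt r\,\rceil B_{r\lambda},\qquad B^{\det}_\lambda\le\lceil\sqrt r\,\rceil B^{\det}_{r\lambda},\qquad Q_\lambda\le rQ_{r\lambda}. \tag{2}$$

Throughout, $T\ge1$ is an integer and $\eta\in(0,1)$ is a slack added to the risk. Implicit constants depend only on $\eta$.

**Tools.** We use von Neumann's minimax theorem and four known facts.

- **(S)** For $m\ge V$, a set of at most $m$ points has at most $(em/V)^V$ labelings by $\mathcal F$ [10, 25].
- **(P)** Let $P$ be a distribution on $X$. From $m$ independent labeled examples, a possibly randomized rule builds $h$ with $\mathbb E\,P(h\ne f)\le V/m$, for every $f\in\mathcal F$ [15].
- **(N)** For every $P$ and $\gamma\in(0,1]$, there is a set of $O((V/\gamma)\log(2/\gamma))$ points such that any $f,h\in\mathcal F$ agreeing on it satisfy $P(h\ne f)\le\gamma$. This is the net theorem [10], applied to symmetric differences.
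- **(G)** With $O(\sqrt N)$ quantum queries, one can test whether $f$ agrees with a known function on $N$ given points. The test never errs in case of agreement, and errs with probability at most $1/3$ otherwise [11]. With $O(\sqrt{VN})$ quantum queries, one finds all $N$ labels with probability at least $2/3$.

The last claim follows from Kothari's theorem [19]. It identifies one of $M$ known strings of length $N$ with $O(\sqrt M)$ queries if $M\le N$, and with $O\big(\sqrt{N\log M/(1+\log(N/\log M))}\big)$ queries otherwise. For $N>16V$, substitute the bound (S) for $M$. For $N\le16V$, query every point.

## 3 Quantum Queries and Batch Active Learning

Let $n=2^J$. The *level* $v(s)$ of $s\in[[0,n-1]]$ is the largest $k\le J$ such that $2^k$ divides $s$. Exactly $n/2^k$ indices have level at least $k$.

**Theorem 1 (Simulation by batches of varying size).** *Consider a quantum algorithm with batch size $\lambda$ and $T$ iterations. Let $n=2^J$ be the least power of two with $n\ge15T/\eta$. Let $w_0,\dots,w_J$ be positive integers with $\sum_k1/w_k\le1$, and put*
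$$m_k=V\lambda\,4^kw_k^2. \tag{3}$$
*There is a randomized classical algorithm with batches numbered $s\in[[0,n-1]]$, of size at most $m_{v(s)}$, whose output $g\in\mathcal F$ satisfies $\mathbb E\|\psi_g-\psi_f\|\le\eta$ for every $f\in\mathcal F$.*

**Remark.** Knowing $g$, the classical algorithm can sample the measurement of $\psi_g$ without further queries. It thus reproduces the quantum output, with the risk increased by at most $\eta$. In all applications we take
$$w_k=\min\{2(J+1),\ 4(k+1)^2\}, \tag{4}$$
for which $\sum_k1/w_k\le1/2+\pi^2/24<1$.

The proof is an adversary argument in the sense of [2, 16]. Its new ingredient is the progress operator, which measures how many classical batches are needed to know a vector. The link between VC-dimension and conditional variances goes back to [14].

**Proof:** The state $\psi_f$ depends only on the restriction of $f$ to $X$, so we may assume that $\mathcal F$ is finite. There are then finitely many deterministic algorithms with the required batch sizes. By the minimax theorem, it suffices to obtain the bound on average when $f$ follows an arbitrary known prior $\mu$.

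*Choice of a batch.* For every distribution $\nu$ on $\mathcal F$ and every $m$, there is a distribution $\pi(\nu,m)$ on $X^m$ such that
$$\forall x\in X,\qquad \mathbb E_{S\sim\pi(\nu,m)}\,\mathbb E_{f\sim\nu}\operatorname{Var}_\nu\big(f(x)\mid f|_S\big)\le V/m. \tag{5}$$
To see this, consider the game in which one player picks $S$, the other picks $x$, and the payoff is the expected conditional variance. Against a mixed strategy $P$ for $x$, play $S\sim P^m$. The payoff is at most the mean squared error of any prediction rule, hence at most $V/m$ by (P). The minimax theorem gives Eq. 5.

> **Algorithm 1.** Simulation under the prior $\mu$.
>
> **for** $s=0,\dots,n-1$ **do**
> - let $\nu$ be the posterior distribution of $f$;
> - draw $S\sim\pi(\nu,m_{v(s)})$ and query $S$.
>
> **return** a function $g$ drawn from the final posterior.

*Operators.* Let $H_s$ be the history formed by the first $s$ batches and their labels. We work in the Hilbert space of functions $\Phi$ of $(f,H_n)$ with values in the quantum state space, with squared norm $\mathbb E\sum_z|\Phi_z|^2$.

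Conditional expectation given $H_s$ is an orthogonal projection $E_s$, and $E_0\le\dots\le E_n$. The unitaries $U_t$ act pointwise and commute with every $E_s$. Pointwise application of $O_f$ defines a self-adjoint unitary $\mathcal O$.

We claim that for $s\in[[0,n-1]]$ of level $k$,
$$\|(I-E_{s+1})\,\mathcal O\,E_s\|\le2\sqrt{V\lambda/m_k}=2^{1-k}/w_k. \tag{6}$$
Let $f'$ be an independent copy of $f$ given $H_{s+1}$. A union bound gives
$$\operatorname{Var}(\chi_z(f)\mid H_{s+1})=2\Pr\big(\chi_z(f)\ne\chi_z(f')\mid H_{s+1}\big)\le4\sum_{i=1}^\lambda\operatorname{Var}(f(x_i)\mid H_{s+1}).$$
By Eq. 5, the conditional expectation of the right-hand side given $H_s$ is at most $4V\lambda/m_k$. If $\Phi$ depends only on $H_s$, then
$$\|(I-E_{s+1})\mathcal O\Phi\|^2=\mathbb E\sum_z|\Phi_z|^2\operatorname{Var}(\chi_z(f)\mid H_{s+1})\le\frac{4V\lambda}{m_k}\|\Phi\|^2.$$
This proves Eq. 6.

*The progress operator.* Put $\Delta_0=E_0$, $\Delta_a=E_a-E_{a-1}$ for $a\in[[1,n]]$, and $\Delta_{n+1}=I-E_n$. These projections are mutually orthogonal and sum to $I$. Define $\Gamma=\sum_a a\Delta_a$. Then
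$$\Gamma\mathcal O-\mathcal O\Gamma=A-A^*,\qquad A=\sum_{a<b}(b-a)\,\Delta_b\mathcal O\Delta_a.$$
We show that $\|A\|\le5$. We use the fact that a sum of blocks, with mutually orthogonal domains and mutually orthogonal ranges, has the norm of its largest block. In particular, the terms with $b=a+1$ together have norm at most $1$.

When $b\ge a+2$, assign the pair $(a,b)$ to the index $s$ of highest level in $[[a,b-2]]$. This index is unique, since two indices of equal level are separated by one of higher level. If $s$ has level $k$, the pairs assigned to it are exactly those with
$$\max(0,\,s-2^k+1)\le a\le s,\qquad s+2\le b\le s+2^k+1.$$
Let $\Pi_s$ be the sum of the $\Delta_a$ over the first interval, and $\Pi'_s$ the sum of the $\Delta_b$ over the second. Since $b-a=(b-s)+(s-a)$, these pairs contribute
$$A_s=(\Gamma-sI)\,\Pi'_s\mathcal O\Pi_s+\Pi'_s\mathcal O\Pi_s\,(sI-\Gamma).$$
We have $\Pi_s\le E_s$ and $\Pi'_s\le I-E_{s+1}$. Eq. 6 therefore gives
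$$\|A_s\|\le\big((2^k+1)+(2^k-1)\big)\,2^{1-k}/w_k=4/w_k.$$
Distinct indices of level $k$ are at least $2^{k+1}$ apart. Their intervals for $a$ are disjoint, and so are their intervals for $b$. The whole level $k$ thus has norm at most $4/w_k$, and $\|A\|\le1+\sum_k4/w_k\le5$.

*Conclusion.* Let $\Psi_t$ be the state after $t$ iterations, seen as a function of $f$. It has norm $1$. Since $\Psi_0$ is constant, $\Gamma\Psi_0=0$. Moreover,
$$\Gamma\Psi_t=U_t\mathcal O\,\Gamma\Psi_{t-1}+U_t(A-A^*)\Psi_{t-1}.$$
Hence $\|\Gamma\Psi_T\|\le10T$, and $\|(I-E_n)\Psi_T\|\le10T/(n+1)$. Given $H_n$, the functions $f$ and $g$ are independent and identically distributed, so
$$\mathbb E\|\psi_g-\psi_f\|^2=2\|(I-E_n)\Psi_T\|^2\le200\,T^2/n^2\le\eta^2.\qquad\square$$

At the square-root price, each level of this schedule costs about as much as the quantum algorithm itself. This gives the main result.

**Theorem 2 (Equivalence of the two models).** *For every class of VC-dimension at most $V$ and all $\lambda,\epsilon,\delta$, the following hold.*

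*(a) If $Q_\lambda(\epsilon,\delta)\le T$, then*
$$B_\lambda(\epsilon,\delta+\eta)=O\big(\sqrt V\,T\log^2 2T\big),$$
*and $B_{\lambda'}(\epsilon,\delta+\eta)=O(T)$ for some $\lambda'=O(\lambda V\log^4 2T)$.*

*(b) If $B_\lambda(\epsilon,\delta)\le T$, then*
$$Q_\lambda(\epsilon,\delta+\eta)=O\big(\sqrt V\,T\log 2VT\big),$$
*and $Q_{\lambda'}(\epsilon,\delta+\eta)=O(T)$ for some $\lambda'=O(\lambda V\log 2VT)$.*

**Remark.** In the statements involving $\lambda'$, the whole loss is carried by the batch size, and the complexity changes only by a constant factor. The proof never uses $\mathbf d$. The theorem therefore holds for any query problem whose admissible inputs form a class of VC-dimension at most $V$.

**Proof:** (a) Apply Theorem 1 with $\lambda'=4\lambda V(J+1)^4$ as the pricing parameter. By Eqs. 3 and 4, a batch of level $k$ has price at most $1+2^k/(J+1)$. The total price is at most
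$$n+\sum_{k=0}^J\frac n{2^k}\cdot\frac{2^k}{J+1}=2n=O(T).$$
Eq. 2 gives the bound on $B_\lambda$.

(b) The classical algorithm has at most $T$ nonempty batches, each of size $m\le\lambda T^2$. Fix integers $p\ge\lambda$ and $\ell\ge1$. We label a batch $S$ of size $m$ using quantum batches of size $p\ell$. If $m\le p$, query $S$ directly. Otherwise proceed as follows:

- Query $p$ independent uniform points of $S$. By (P), obtain $h$ whose expected number of errors on $S$ is at most $Vm/p\le VT^2$.
- Split $S$ into $p$ groups of size at most $2m/p$. On all groups in parallel, run $\ell$ copies of the test in (G) against $h$, then $\ell$ copies of the identification algorithm in (G).
- In each group, keep the labels of $h$ if no test reports a disagreement. Otherwise keep the most frequent result of the identification algorithm.

This takes $O(\lceil\sqrt{Vm/p}\,\rceil)$ iterations. A group on which $h$ is correct is never mislabeled. Any other group is mislabeled with probability $2^{-\Omega(\ell)}$. The procedure therefore fails with probability at most $VT^22^{-\Omega(\ell)}$, which is at most $\eta/T$ for some $\ell=O(\log2VT)$.

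Run the classical algorithm with this procedure. Stop if the labels become inconsistent with $\mathcal F$ or the price would exceed $T$. The risk grows by at most $\eta$. Taking $p=V\lambda$ gives $O(T)$ iterations. Taking $p=\lambda$ gives $O(\sqrt V\,T)$ iterations with batch size $\lambda\ell$, and Eq. 2 concludes. $\square$

The learners of [24] are deterministic, whereas Theorem 1 relies on a prior and on random batches. A different simulation removes both.

**Theorem 3 (Deterministic batch learners suffice).** *If $\mathcal F$ has VC-dimension at most $V$ and $Q_\lambda(\epsilon,1/3)\le T$, then*
$$B^{\det}_\lambda(2\epsilon)=O\big(\sqrt V\,T\log^{9/2}2\lambda T\big),$$
*and $B^{\det}_{\lambda'}(2\epsilon)=O(T)$ for some $\lambda'=O(\lambda V\log^9 2\lambda T)$.*

**Remark.** Exact identification on a finite domain is the case $\epsilon=0$ with the uniform measure, so doubling $\epsilon$ costs nothing there. In that case $B_1^{\det}(0)$ is the number $\beta(\mathcal F)$ defined by $\beta(\{f\})=0$ and
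$$\beta(\mathcal F)=\min_S\Big(\big\lceil\sqrt{|S|}\big\rceil+\max_{f\in\mathcal F}\beta\big(\{g\in\mathcal F:g|_S=f|_S\}\big)\Big), \tag{7}$$
where $S$ ranges over the sets having at least two labelings. By Theorems 2(b) and 3, this recursion gives the quantum query complexity of exact identification within a factor $\sqrt V\log^{O(1)}(2V\beta)$, up to constants.

The proof computes a draft of the quantum trajectory and corrects it with a lag of one block. Staggered corrections of this kind are used in numerical integration [12]. Eq. 8 below combines nets with the query weights of [7].

**Proof:** Put $q=\lceil\log4T\rceil\ge2$ and $\theta=1/(20q^2)$.

*Approximating the oracle on known vectors.* Given vectors $y_0,\dots,y_{t-1}$ and $\gamma\in(0,1)$, one deterministic batch of size $O(V\lambda\gamma^{-2}\log(2\lambda/\gamma))$ yields $h\in\mathcal F$ with
$$\sum_i\|(O_h-O_f)y_i\|\le\gamma\,t\max_i\|y_i\|. \tag{8}$$
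Indeed, assume that the vectors are not all zero. Define $P$ by drawing $(i,z)$ with probability proportional to $|\langle z|y_i\rangle|^2$, then one of the $\lambda$ points of $z$ uniformly. Then
$$\sum_i\|(O_h-O_f)y_i\|^2\le4\lambda\,P(h\ne f)\sum_i\|y_i\|^2.$$
Query the set given by (N) for the parameter $\gamma^2/(4\lambda)$, and choose any consistent $h$. The Cauchy–Schwarz inequality gives Eq. 8.

*Systems and solvers.* A *system* of length $t$ consists of known unitaries $W_1,\dots,W_t$ and known vectors $u_0,\dots,u_t$, over any workspace. Its solution is
$$\phi_0=u_0,\qquad\phi_i=W_iO_f\phi_{i-1}+u_i.$$
For a sequence, write $\|\phi\|=\max_i\|\phi_i\|$. A *solver* of length $t$ is a deterministic batch algorithm that takes such a system and returns a sequence within $\theta$ of $\phi$, whenever $f\in\mathcal F$ and $\|\phi\|\le1$.

One call to a solver can treat two systems with known bounds $\|\phi\|\le\alpha$ and $\|\phi'\|\le\alpha'$. Apply it to the direct sum, whose solution is $\phi/(2\alpha)\oplus\phi'/(2\alpha')$; this only adds one bit to the workspace. The two errors are at most $2\alpha\theta$ and $2\alpha'\theta$.

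Eq. 8 with $\gamma=\theta$ gives a solver of length $1$. From a solver of length $t$, we build one of length $qt$ by cutting the steps into $q$ blocks of length $t$.

- *Draft.* Set $y_0=u_0$. Solve the blocks in order with $\alpha=2$, starting each one from the last vector computed. An error in the starting vector evolves unitarily, so it keeps its norm. Each block thus adds at most $4\theta$ to the error. By induction the error stays at most $4q\theta\le1$, which justifies $\alpha=2$. Call the result $y$.

- *Residuals.* As soon as block $j$ is drafted, apply Eq. 8 with $\gamma=\theta/(4qt)$ to the vectors $y_{i-1}$, for $i$ in this block. This gives $h_j$, and the left-hand side of Eq. 8 is at most $\theta/(2q)$. Define $\rho_0=0$ and, for $i$ in block $j$,
$$\rho_i=W_iO_f\rho_{i-1}+\big(W_iO_{h_j}y_{i-1}+u_i-y_i\big).$$
The term in parentheses is known. The sequence $\phi-y$ satisfies the same recursion with $f$ in place of $h_j$. Hence $\|\rho-(\phi-y)\|\le\theta/2$, and $\|\rho\|\le4q\theta+\theta/2$.

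- *Correction.* Solve for $\rho$ block by block in the same way, with $\alpha'=5q\theta$. Each block adds at most $10q\theta^2$ to the error. The error stays at most $10q^2\theta^2=\theta/2$, which justifies the value of $\alpha'$. Call the result $\hat\rho$.

Return $y+\hat\rho$, which is within $\theta$ of $\phi$.

The correction of block $j$, and its norm bound, depend only on blocks $1,\dots,j$. It can therefore share one call with the draft of block $j+1$. The new solver makes $q+1$ calls to the old one and issues $q$ batches of its own.

*Application.* Let $r$ be maximal with $q^r\le T$, so that $r\le q$. Eq. 1 defines a system with $\|\phi\|=1$. Extend it with arbitrary unitaries to $\lceil T/q^r\rceil\le q$ blocks of length $q^r$, and run only the draft. This gives $y_T$ within $4q\theta\le1/10$ of $\psi_f$.

Output any $g\in\mathcal F$ with $\|\psi_g-y_T\|\le1/10$; the target is one such function. Measuring $\psi_f$ yields a hypothesis within $\epsilon$ of $f$ with probability at least $2/3$, and within $\epsilon$ of $g$ with probability at least $2/3-1/5$. Some hypothesis has both properties, so $\mathbf d(f,g)\le2\epsilon$.

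*Price.* The number of calls of length $q^i$ is at most $2Tq^{-r}(q+1)^{r-i}\le6T/q^i$. Each issues $q$ batches of its own, or one if $i=0$, of size $O(V\lambda q^{2i+4}\log2\lambda T)$. For a suitable multiple $\lambda'=O(\lambda Vq^8\log2\lambda T)$ of $\lambda$, such a batch has price at most $1+q^{i-2}$. The total price is at most
$$12T+\sum_{i=1}^r6Tq^{1-i}(1+q^{i-2})\le30T.$$
Eq. 2 gives the bound on $B_\lambda^{\det}$. $\square$

We can now carry the two arguments of [24] over to quantum learners. We use Theorem 1 directly, because Eq. 4 keeps the frequent batches small.

**Theorem 4 (Lower bound for quantum batch learning).** *For every class of VC-dimension at most $V$ and all $\lambda,\epsilon$,*
$$Q_\lambda(\epsilon,1/3)=\Omega\left(\frac{\log pack_{\mathcal F}(\epsilon)}{V\log2\lambda}\right).$$

**Remark.** If $pack_{\mathcal F}(\epsilon)\ge(M/\epsilon)^{CV}$, the bound reads $\Omega(C\log(M/\epsilon)/\log2\lambda)$, which has the same order as the classical bound of [24]. For thresholds and $\lambda=1$, it is the logarithmic lower bound for ordered search [16].

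**Proof:** Suppose that the packing number is at least $2$ and that $T=Q_\lambda(\epsilon,1/3)$ is finite; then $T\ge1$. Apply Theorem 1 with $\eta=1/6$. Given any finite packing, the random choices can be fixed so that the classical learner succeeds on at least half of its members. These members must produce distinct sequences of answers.

Consider a run of consecutive batches containing at most $D/2^k$ batches of each level $k$. By (S) and Eq. 4, the logarithm of its number of answer sequences, given the past, is at most
$$VD\sum_{k\ge0}2^{-k}\log\big(16e\lambda\,4^k(k+1)^4\big)=O(VD\log2\lambda). \tag{9}$$
Taking $D=n=O(T)$ proves the claim. $\square$

**Theorem 5 (Upper bound for quantum batch learning).** *Let $\mathcal F$ have VC-dimension at most $V$, and suppose that $Q_\lambda(\epsilon,\delta)\le T$. For every integer $D\ge1$,*
$$Q_{\lambda'}(\epsilon,\delta+\eta)=O(\lceil T/D\rceil)\quad\text{for some }\lambda'\le(2\lambda)^{O(VD)}\log^5 2T.$$

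**Remark.** In particular, if $Q_1(\epsilon,\delta)\le T$ and $\lambda\ge\log^6 2T$, then
$$Q_\lambda(\epsilon,\delta+\eta)=O\big(1+VT/\log2\lambda\big). \tag{10}$$
Indeed, $\lambda/\log^5 2T\ge\lambda^{1/6}$, so $D$ can be taken of order $(\log\lambda)/V$. When this is too small to allow $D\ge1$, Eq. 10 follows from $Q_\lambda\le Q_1$.

**Proof:** Apply Theorem 1 with slack $\eta/2$, and draw all random choices in advance. Replace $D$ by the least power of two that is at least $D$, or by $n$ if that is smaller. Cut the batches into $n/D$ runs of $D$ consecutive batches.

In each run, keep the first batch as it is. The other $D-1$ batches have levels below $\log D$, hence sizes $O(V\lambda D^3)$. By Eq. 9, they admit $(2\lambda)^{O(VD)}$ sequences of answers. As in [24], replace them by a single batch containing every point queried along any of these sequences. This batch has size $(2\lambda)^{O(VD)}$.

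Let $\lambda''$ be the larger of this size bound and $4\lambda VD^2(J+1)^4$. With pricing parameter $\lambda''$, a merged batch has price at most $1$. A kept batch of level $k$ has price at most $1+2^k/(D(J+1))$. Summing over the levels gives
$$B_{\lambda''}(\epsilon,\delta+\eta/2)\le3n/D.$$
Theorem 2(b), with slack $\eta/2$, completes the proof. $\square$

## 4 Examples

We now compare the bounds with the actual complexity of some classes. All examples concern exact identification on a finite domain. Thus $pack_{\mathcal F}(0)=|\mathcal F|$, and $Q_\lambda$ stands for $Q_\lambda(0,1/3)$.

### 4.1 Example with Linear Separators

Let $N\ge\max(2,V,\lambda)$. For $a,x\in[[0,N-1]]^V$ and $j\in[[1,VN^2]]$, let $f_a(x,j)=1$ if and only if $\langle a,x\rangle\ge j$. These are affine inequalities in $V$ parameters, so the VC-dimension is at most $V$. Also $\log|\mathcal F|=V\log N$.

A $(\lambda+1)$-ary search computes $\langle a,x\rangle$ in $O(\log N/\log2\lambda)$ iterations. Run it on the uniform superposition of all $x$, apply the phase $e^{2\pi i\langle a,x\rangle/N}$, and undo the search. An inverse Fourier transform returns $a$. This is Jordan's method [18], which is applied to real separators with sequential queries in [20].

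Theorem 4 is therefore tight for every $V$ and every $\lambda$.

### 4.2 Example with a Tree of Parities

The target is a word $a_1\cdots a_R$ over the alphabet $\{0,1\}^V$. An instance is a pair $(u,x)$, where $u$ is a word of length $j<R$ and $x\in\{0,1\}^V$. Its label is $\langle a_{j+1},x\rangle\bmod2$ if $u=a_1\cdots a_j$, and $0$ otherwise.

The VC-dimension is $V$. Indeed, a shattered set can be labeled entirely by $1$, so its words are prefixes of one target. A label $1$ on a longer word then determines the labels on shorter ones, so all the words are equal. On a single word, the labelings are the $2^V$ parities.

One quantum query reveals the next letter [8], so $Q_1\le R$. We show that
$$Q_\lambda=\Omega\left(\frac R{1+(\log\lambda)/V}\right). \tag{11}$$

Let $T=Q_\lambda$. Theorem 1 with $\eta=1/15$ gives a classical learner with success probability at least $3/5$. Draw the target uniformly, and reveal a growing prefix of it, of length $\ell=0$ at first. After each batch is chosen, reveal letters one at a time until no word of the batch has the revealed word as a prefix. The revealed letters determine all answers, and the other letters remain uniform.

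For a batch of size $m$, more than $i$ letters are revealed with probability at most $m2^{-Vi}$. The expected increase of $\ell$ is thus at most $3+(\log m)/V$. Summing over the schedule as in Eq. 9, the final value satisfies
$$\mathbb E\,\ell=O\big(T(1+(\log\lambda)/V)\big).$$
If $\ell<R$ at the end, the learner succeeds with conditional probability at most $1/2$. Hence $\Pr(\ell=R)\ge1/5$ and $\mathbb E\,\ell\ge R/5$, which proves Eq. 11.

### Interpretation

On the separators of Section 4.1, a classical learner needs $\Omega(V\log N/\lambda)$ iterations. A quantum learner removes the factor $V$ with $\lambda=1$, and larger batches then bring only a logarithmic gain.

On the tree of Section 4.2, the quantum speed-up stays bounded up to $\lambda=2^V$. Beyond that size, Eq. 11 matches Eq. 10 wherever the latter applies.

### Remarks

- The factor $\sqrt V$ in Theorem 2(a) is necessary. For parities ($R=1$), $Q_1=1$. A classical learner of price $T$ at $\lambda=1$ makes at most $T^2$ queries, so risk $1/2$ requires $T^2\ge V-1$.
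- The factor $\sqrt V$ in Theorem 2(b) is necessary too. For the class of all functions on $V$ points, $B_1^{\det}(0)\le\lceil\sqrt V\rceil$. However, $Q_1\ge V/2$, by the lower bound for computing parity [5].

## 5 Discussion

For noiseless binary labels and VC-dimension at most $V$, we have obtained:

- an equivalence, for each class and each batch size, between quantum learning and classical batch learning at a square-root price, within $\sqrt V$ times logarithmic factors and a small slack in the risk;
- a deterministic version at twice the error, which reduces to the recursion of Eq. 7 for exact identification;
- the packing lower bound of [24] for quantum learners, within a constant factor;
- a reduction of $T$ sequential quantum queries to $O(1+VT/\log2\lambda)$ iterations, for $\lambda\ge\log^6 2T$ and with the same slack in the risk.

These results count oracle calls only. The simulations handle posterior distributions and full state vectors, and we make no claim about their running time.

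We do not know whether the logarithmic factors of Theorems 2 and 3 are needed for fixed $V$, nor whether Eq. 10 holds without its condition on $\lambda$. Noisy labels and targets outside $\mathcal F$ are not covered.
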